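\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}
\title{Ameso Optimization: a Short Proof by a Chord Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short, self-contained proof of the theorem of Chen, Kanavetas and Katehakis that their recursive procedure solves Ameso($C$) optimization problems. One application of the defining inequality shows that the minimum over a coordinate slice, viewed as a function of that coordinate, lies at most $C$ above its chords. This justifies all the stopping tests at once, and the domain need not be a product set. We also recover the one-dimensional optimality conditions and the knapsack application.
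\end{abstract}

\begin{keyword}
Discrete Optimization \sep Approximate Convexity \sep Recursive Procedure
\end{keyword}
\end{frontmatter}

\section{Introduction}

In this paper we simplify the proof of the main result of Chen, Kanavetas and Katehakis \cite[Theorem 4]{CKK}, the correctness of the Ameso Recursive Procedure ({\bf ARP}). The procedure minimizes a function that is discrete midpoint convex, cf.\ \cite{MMTT}, up to an additive constant $C$. It scans one coordinate, optimizes the others recursively, and abandons a direction once the value has risen by $C$.

The only earlier proof known to us is that of \cite{CKK}; all comparisons and numbering refer to the arXiv version. That proof first locates the largest maximizer in the far half of an interval, treating $C=0$ separately (Lemma 2). It then extends the interval point by point by induction (Lemma 3), mirrors both statements (Lemmas 4 and 5), and combines the two directions (Corollary 4). Higher dimensions are reached by showing, for product domains, that partial minimization preserves the Ameso class (Property 7). We replace this chain by one chord inequality, whose proof has no induction, no case distinction and no tie-breaking rule.

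The idea comes from approximate convexity on real convex sets, where the corresponding chord bound is due to Ng and Nikodem \cite{NN}; see \cite{MP} for recent refinements. Our argument adapts the one-dimensional case of the proof of Dilworth, Howard and Roberts \cite[Theorem 2.3]{DHR}, which bounds a supremum in terms of itself. It works on the lattice because reflecting one integer about another gives an integer. Reflection about a maximizer also occurs in Lemmas 2 and 3 of \cite{CKK}. Passing a midpoint inequality to partial minima is the idea of their Property 7 and, for exact discrete midpoint convexity, of Moriguchi and Murota \cite{MM}. Our contribution is to observe that, once the chord is subtracted, a single reflection suffices for the whole theorem. None of these results is assumed below.

Section 2 begins with the definitions. Section 2.1 proves the chord inequality, Section 2.2 deduces the one-dimensional optimality conditions, and Section 2.3 proves the main theorem. Section 3 treats the knapsack model, and Section 4 concludes. The main theorem does not depend on Sections 2.2 and 3.

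\section{The Ameso($C$) Problem and Its Recursive Solution}

We use the notions of \cite{CKK}. Vectors are rounded coordinatewise.

\begin{definition}
A nonempty set $D\subseteq\mathbb{Z}^n$ is an {\bf Ameso set} if it contains $\lceil (x+y)/2\rceil$ and $\lfloor (x+y)/2\rfloor$ whenever it contains $x$ and $y$.
\end{definition}

\begin{definition}
Let $C\ge 0$. An {\bf Ameso($C$) pair} $(D,f)$ consists of an Ameso set $D$ and a function $f:D\to\mathbb{R}$, bounded below, such that
\begin{equation}\label{ameso}
f\Big(\Big\lceil\frac{x+y}{2}\Big\rceil\Big)+f\Big(\Big\lfloor\frac{x+y}{2}\Big\rfloor\Big)\le f(x)+f(y)+C\qquad (x,y\in D).
\end{equation}
\end{definition}

{\bf Notation.} Fix an Ameso($C$) pair $(D,f)$. Let $\Delta=\{x_n: x\in D\}$ be the projection of $D$ on the last coordinate. For $t\in\Delta$ define the {\bf slice} and the {\bf conditional function} by
\[
\Gamma_t=\{x\in D: x_n=t\},\qquad g(t)=\inf_{x\in\Gamma_t}f(x).
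\]
Then $g$ is real-valued and $\inf_\Delta g=\inf_D f$. For $n=1$ we have $\Delta=D$ and $g=f$. Intervals $[p,q]$ consist of integers.

\begin{property}\label{basic}
(i) The set $\Delta$ contains every integer between two of its elements.
(ii) For $n>1$, each $(\Gamma_t,f)$ is an Ameso($C$) pair in the first $n-1$ variables.
\end{property}

\begin{proof}
(i) If $s<t$ are consecutive elements of $\Delta$, then $\lfloor (s+t)/2\rfloor\in\Delta$ forces $t=s+1$. (ii) The rounded midpoints of two points of $\Gamma_t$ lie in $\Gamma_t$.
\end{proof}

\subsection{Relation to Approximate Convexity}

The following lemma is the key step.

\begin{lemma}\label{chord}
Let $a,b\in\Delta$ be distinct, in either order, and let $L$ be the affine function that agrees with $g$ at $a$ and $b$. Then $g\le L+C$ between $a$ and $b$. In particular, for every integer $z$ strictly between $a$ and $b$,
\begin{equation}\label{barrier}
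g(z)\ge g(a)+C\quad\Longrightarrow\quad g(b)\ge g(a).
\end{equation}
\end{lemma}

\begin{proof}
Let $J\subseteq\Delta$ be the integer interval with endpoints $a,b$, and let $g-L$ attain its maximum $M$ on $J$ at $m$. Let $e\in\{a,b\}$ be an endpoint nearest to $m$, so that its reflection $r=2m-e$ lies in $J$. For $x\in\Gamma_e$ and $y\in\Gamma_r$, both roundings of $(x+y)/2$ lie in $\Gamma_m$. Taking the infimum over such $x,y$ in \eqref{ameso} gives
\[
2g(m)\le g(e)+g(r)+C .
\]
Subtract $2L(m)=L(e)+L(r)$ to get
\[
2M\le 0+M+C .
\]
Thus $M\le C$. Finally, if $g(b)<g(a)$, then $g(z)\le L(z)+C<g(a)+C$, which proves \eqref{barrier}.
\end{proof}

\begin{remark}
Subtracting $L$ makes the endpoints interchangeable, so it does not matter which half of $J$ contains $m$. The slope of $L$ then supplies the strict inequality needed when the rise is exactly $C$, including when $C=0$.
\end{remark}

\subsection{Optimality in the one-dimensional Case}

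The one-sided and two-sided conditions of \cite{CKK} can now be stated together.

\begin{theorem}\label{one}
Let $n=1$ and let $[p,q]\subseteq D$ be a nonempty interval such that
\begin{itemize}
\item[(a)] $q=\max D$, or $f(z)\ge f(a)+C$ for some $p\le a<z\le q$;
\item[(b)] $p=\min D$, or $f(z')\ge f(a')+C$ for some $p\le z'<a'\le q$.
\end{itemize}
Then every minimizer of $f$ on $[p,q]$ minimizes $f$ on $D$.
\end{theorem}

\begin{proof}
Let $b\in D$. By \eqref{barrier}, $f(b)\ge f(a)$ if $b>q$, and $f(b)\ge f(a')$ if $b<p$.
\end{proof}

Corollaries 2--4 of \cite{CKK} are special cases. So are Theorems 1--3 there: take their point $x^0$ for $a$ and $a'$, and maximizers on the relevant sides of $x^0$ for $z$ and $z'$. These can be chosen different from $x^0$, since $x^0$ is a minimizer on those sides.

\subsection{The Recursive Procedure in the multi-dimensional Case}

Theorem 4 of \cite{CKK} is proved there for products of finite intervals, through Lemma 1 and Assumption 1 of that paper. The next statement includes that case and allows any Ameso set.

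\begin{theorem}\label{main}
Let $(D,f)$ be an Ameso($C$) pair, and run the {\bf ARP} below with arbitrary starting points. If it halts, it returns a global minimizer of $f$. It halts whenever $D$ is finite and, more generally, whenever all sublevel sets $\{x\in D: f(x)\le\alpha\}$ are finite.
\end{theorem}

\begin{center}
\small
\fbox{\begin{tabular}{lp{0.74\textwidth}}
\multicolumn{2}{c}{\textbf{The procedure ARP of \cite{CKK}}}\\
\textbf{Input}: & An Ameso($C$) pair $(D,f)$.\\
\textbf{Step 1}: & Choose $l^0\in\Delta$, compute $g(l^0)$, and set $l^*=l^0$.\\
\textbf{Step 2}: & For $t=l^0+1,l^0+2,\dots$, while $t\in\Delta$: compute $g(t)$; if $g(t)\ge g(l^*)+C$, go to Step 3; if $g(t)<g(l^*)$, set $l^*=t$.\\
\textbf{Step 3}: & If $g(t)\ge g(l^*)+C$ for some $l^0<t<l^*$, go to Output.\\
\textbf{Step 4}: & For $t=l^0-1,l^0-2,\dots$, while $t\in\Delta$: compute $g(t)$; if $g(t)\ge g(l^*)+C$, go to Output; if $g(t)<g(l^*)$, set $l^*=t$.\\
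\textbf{Output}: & The value $g(l^*)$ and the point of $\Gamma_{l^*}$ found in computing it.\\
\textbf{Note}: & To compute $g(t)$, evaluate $f(t)$ if $n=1$, and run the ARP on $(\Gamma_t,f)$ if $n>1$.
\end{tabular}}
\end{center}

Steps 2 and 4 are Steps 2--3 and 5--6 of \cite{CKK} written as loops, with the list of visited points left implicit.

\begin{proof}
We use induction on $n$. Every computation of $g(t)$ that halts returns the correct value and a point attaining it. This is clear for $n=1$, and for $n>1$ it follows from Property \ref{basic}(ii) and the induction hypothesis.

Suppose that the procedure halts. The final $g(l^*)$ is the least of the computed values. Let $b\in\Delta$ be a point that was not visited. Since $\Delta$ has no gaps, the direction of $b$ was abandoned because of a test $g(z)\ge g(a)+C$, where $a$ was the value of $l^*$ at that moment. Here $a<z<b$ for the test in Step 2, and $b<z<a$ for those in Steps 3 and 4. By \eqref{barrier},
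\[
g(b)\ge g(a)\ge g(l^*).
\]
Hence $g(l^*)=\inf_\Delta g=\inf_D f$, and the returned point attains this value.

If the sublevel sets are finite, the same holds on each slice, so by induction every computation of $g(t)$ halts. A loop continues past $t$ only if $g(t)<g(l^*)+C\le g(l^0)+C$. Then $\Gamma_t$ meets the finite set $\{f\le g(l^0)+C\}$, which happens for only finitely many $t$. So both loops end.
\end{proof}

Some hypothesis for halting is unavoidable, whichever algorithm is used.

\textbf{Example 1:} Let $D=\mathbb{Z}$ and $C=1$. The {\bf ARP} never halts on the constant function $f=1$. Now let $f_k$ equal $0$ at $k$ and $1$ elsewhere. Then $f_k$ satisfies \eqref{ameso}: the left side is $0$ if $x=y=k$, and otherwise the right side is at least $2$. Suppose that a deterministic algorithm, which sees only function values, halts on $f$. Choose $k$ different from its output and from every point it queried. It runs identically on $f_k$ and misses the unique minimizer.

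\section{An Application to the Knapsack Model}

The shipping model of \cite[Section 3]{CKK}, with positive integers $W$, $w_i$ and $c_i$, minimizes
\[
K(x)=c_1x_1+c_2x_2+c_3\lceil\ell(x)\rceil,\qquad \ell(x)=\frac{W-w_1x_1-w_2x_2}{w_3},
\]
over the finite box $B=\{x\in\mathbb{Z}^2: 0\le w_ix_i\le W/2,\ i=1,2\}$. Theorem \ref{main} applies to it because of the following result, \cite[Theorem 5]{CKK}, which also has a brief proof.

\begin{theorem}\label{knap}
$(B,K)$ is an Ameso($c_3$) pair.
\end{theorem}

\begin{proof}
Let $p,q$ be the two rounded midpoints of $x,y\in B$. They lie in $B$ and satisfy $p+q=x+y$, so the linear terms of $K$ cancel in \eqref{ameso}. Since $\ell$ is affine,
\[
\lceil\ell(p)\rceil+\lceil\ell(q)\rceil<\ell(x)+\ell(y)+2\le\lceil\ell(x)\rceil+\lceil\ell(y)\rceil+2 .
\]
Both ends are integers, so the left end is at most $\lceil\ell(x)\rceil+\lceil\ell(y)\rceil+1$. Multiplying by $c_3$ gives \eqref{ameso}.
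\end{proof}

\section{Conclusions}

The results obtained above are the following.
\begin{enumerate}
\item The conditional function of an Ameso($C$) pair exceeds its chords by at most $C$, cf.\ \textbf{Lemma \ref{chord}}.
\item This bound gives both the one-dimensional optimality conditions and the correctness of the {\bf ARP}, with the original threshold $C$ and no product assumption, cf.\ \textbf{Theorems \ref{one} and \ref{main}}.
\item The knapsack application follows from one rounding estimate, cf.\ \textbf{Theorem \ref{knap}}.
\end{enumerate}
The stopping rule thus has the same explanation as in the convex case. On the way to a better point the chord descends, so the value cannot rise by as much as $C$.

\end{document}
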